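# Balanced Annealing: Cancelling the Bias of Relaxed Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Cool-SD relaxes speculative decoding with multipliers that decay along the draft. At a reported setting they end below one, so the last positions are verified more strictly than lossless decoding requires. We show that such strict positions can cancel the bias of the lenient ones, because the output only partly reveals where rounds begin.

Suppose the draft has length $L$ and acceptance rate $\alpha=1-d$, and that its errors are small and diffuse. A fixed schedule then raises the tokens per call from $1+\alpha+\dots+\alpha^L$ to $1+\alpha L$, at a whole-sequence KL divergence of $\Theta(d^3)$ per token. This speed is asymptotically optimal among token-wise rules of comparable fidelity. Every rule that only loosens acceptance pays $\Omega(d^2)$ for it, as does every rule that uses the previously derived optimal resampling. For memoryless models we determine the leading-order speed–fidelity frontier, on which annealing loses $(L+1)/2$ times fewer tokens than uniform relaxation. We also find the optimal small-budget schedule in closed form, for every draft length and accuracy.

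## 1 Introduction

Autoregressive image generators need one forward pass per token. Speculative decoding (SD) reduces this cost by letting a draft model $Q$ propose $L$ tokens, which the target model $P$ verifies in one call (Leviathan et al. 2023; Chen et al. 2023). Relaxed SD accepts more proposals and tolerates some bias.

**Relaxation Schedules and Their Analysis.** Cool-SD (Li et al. 2026) accepts the $i$-th draft token with probability $\min\{1,\omega_iP/Q\}$, where $\omega_i$ decays exponentially. Its authors support the decay by perturbing a one-round total variation (TV) bound at $L=2$.

Their schedule has a feature that this bound cannot explain. With the reported mean $1.1$ and decay rate $0.7$, we have $\omega_L<1$ for every $L\ge2$. Raising such multipliers to $1$ can only improve both the speed and the bound. We therefore ask: *is it ever useful to reject tokens that lossless SD would accept, and what is the best schedule for the true divergence of the whole output?*

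**Main Idea and Contributions.** An output token does not carry the draft position that produced it. Its conditional bias is thus a posterior *average* of the signed biases of the positions, whereas the bound adds their absolute values. A schedule of mean zero can be nearly invisible while it moves rejections to the end of the draft, where they waste the least. Our contributions are:

- We prove speed limits for all relaxed token-wise rules, and a stronger limit for rules that cannot cancel bias (Theorem 1).
- We show that mean-zero schedules have cubic divergence for context-dependent models, and that this order is tight (Theorem 2). One such schedule asymptotically attains the general speed limit (Corollary 1).
- For memoryless models we determine the value of annealing (Theorem 3) and the optimal shape of the schedule (Theorem 4). For long drafts that shape is typically not monotone.

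## 2 Related Work

### 2.1 Relaxed SD

Leviathan et al. (2023) introduced a constant lenience factor, and LANTERN (Jang et al. 2024) pools the probabilities of similar image tokens. Wang et al. (2026) classify lossy verifiers.

Optimal trade-offs are known for a single token, under KL divergence (Tran-Thien 2023; see also Tran-Thien and Nock 2026) and under TV (Yin et al. 2024; Zorel et al. 2026). Theorem 3 shows that repeating a single-token rule is suboptimal for a sequence. The closest work is Li et al. (2026), from which we take the position-dependent framework and the idea of annealing.

### 2.2 Lossless SD

Yin et al. (2024) show that vanilla SD minimizes rejections among lossless token-wise rules with unlimited drafts. Our mean-zero schedules keep the rejection rate per examined token and change only where rejections occur.

Block verification is optimal among verifiers that are lossless in each round (Sun et al. 2024; Thomas et al. 2026). Sun et al. also describe a greedy variant that over-accepts and compensates later by modifying the target. The cancellation studied here stores nothing between rounds.

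Our proofs use two classical tools: the filtering description of a hidden Markov source (Blackwell 1957) and the contraction coefficient of Dobrushin (1956).

## 3 Method

### 3.1 Relaxed SD over a Whole Sequence

The vocabulary is finite, $P(y\mid x)>0$, and $K=L+1$. A *rule* gives, for each context $x$ and position $i\le L$, an acceptance probability $f_i(y\mid x)$ and a resampling distribution $G_i(\cdot\mid x)$. The first rejected token is replaced by a sample from $G_i$, which ends the round. If all $L$ tokens pass, a bonus token is drawn from $P$ at position $K$. Omitting the context, write
$$a_i=Qf_i,\qquad r_i=1-\sum_y a_i(y),\qquad P_i=a_i+r_iG_i,\qquad P_K=P .$$
Position $i$ rejects with probability $r_i$ and emits a token with law $P_i$.

Vanilla SD uses $f^{\rm van}=\min\{1,P/Q\}$ and $G^{\rm van}\propto[P-Q]_+$. The resampling that minimizes the bound of Li et al. is $G_i^*\propto[P-a_i]_+$.

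Let $\hat P_{1:N}$ be the law of the first $N$ output tokens, and let $R$ be the number of rounds they use. We measure fidelity and speed by
$$D_N=\frac1N\mathrm{KL}(\hat P_{1:N}\|P_{1:N}),\qquad \ell_N=\frac{N}{\mathbb ER},$$
and write $D$ and $\ell$ for their upper limits as $N\to\infty$.

**Assumption 1.** $\mathrm{TV}(P(\cdot\mid x),Q(\cdot\mid x))=d\in(0,1)$ for all $x$.

This is in force throughout, and the models may otherwise depend on the context arbitrarily. With $\alpha=1-d$, vanilla SD has $\ell^{\rm van}=1+\alpha+\dots+\alpha^L$.

Let $A=A(x)=\{y:Q(y\mid x)>P(y\mid x)\}$. Call a rule *one-sided* if $P_i(A)\ge P(A)$ for every position and context.

**Theorem 1 (Speed Limits).** *Every rule satisfies*
$$\frac1{\ell_N}\ge\frac{1-\sqrt{D_N/2}}{1+\alpha L}.\tag{1}$$
*Every one-sided rule satisfies*
$$\frac1{\ell_N}\ge\frac1{\ell_N^{\rm van}}-\sqrt{D_N/2}.\tag{2}$$
*A rule is one-sided if all $f_i\ge f^{\rm van}$, whatever its resampling. It is also one-sided if all $G_i=G_i^*$, whatever its acceptance probabilities.*

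The proof is in Appendix B. At zero divergence the two limits differ, and cancellation lets a fixed schedule use this gap.

### 3.2 Balanced Annealing

**Design of $G_i$.** We resample from $G=G^{\rm van}$ at every position. Li et al. show that this equals $G_i^*$ when $f_i\ge f^{\rm van}$. At a strict position the two differ: $G_i^*$ removes the bias, whereas $G$ leaves a bias of the opposite sign.

**Design of $f_i$.** Let $C=\min\{P,Q\}$, so that $P=C+dG$. A *direction* is a distribution $U(\cdot\mid x)$ supported on $A(x)$. A *schedule* $e\in\mathbb R^L$ sets $a_i=C+e_iU$, and we require $0\le a_i\le Q$. Then
$$r_i=d-e_i,\qquad P_i=P+e_i(U-G).\tag{3}$$
Position $i$ is lenient if $e_i>0$ and strict if $e_i<0$. We put $e_K=0$. Two directions are standard:

- $U=[Q-P]_+/d$ gives linear interpolation between $P$ and $Q$.
- $U=P(\cdot\mid A)$ gives Cool-SD's acceptance test with $e_i=(\omega_i-1)P(A)$. This holds when $P(A)$ is constant and $\max_{A^c}Q/P\le\omega_i\le\min_AQ/P$.

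A round reaches position $i$ with probability $u_i=\prod_{j<i}(\alpha+e_j)$, so $\ell=\sum_{i\le K}u_i$ by the renewal theorem. Iterating $u_{i+1}=\alpha u_i+u_ie_i$ gives
$$\ell-\ell^{\rm van}=\sum_{i=1}^L\frac{1-\alpha^{K-i}}{d}\,u_ie_i.\tag{4}$$

For a schedule, the TV bound of Li et al. equals $\sum_iu_i|e_i|$. We call the schedule **balanced** if the signed sum $\sum_iu_ie_i$ vanishes. The weights in (4) decrease with $i$. Hence a nonzero balanced schedule whose lenient positions come first is strictly faster than vanilla SD.

Two quantities control its bias. The first is
$$I=\sup_x\sum_y\frac{(U(y)+G(y))^2}{P(y)}.$$
For interpolation, $I=\sup_x\chi^2(Q\|P)/d^2$. It is bounded when the draft's error is spread over tokens of substantial total probability.

The second concerns the positions of successive output tokens. They form a Markov chain with $T(i,i+1)=1-r_i$ and $T(i,1)=r_i$ for $i\le L$, and $T(K,1)=1$. Put
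$$\delta_k=\max_{i,j}\mathrm{TV}\big(T^k(i,\cdot),T^k(j,\cdot)\big),\qquad M=\sum_{k\ge0}\delta_k^2.$$

**Theorem 2 (Cubic Law).**

*(i) A balanced schedule with $\max_i|e_i|\le Bd$ satisfies, for all $N$,*
$$\mathrm{KL}(\hat P_{1:N}\|P_{1:N})\le4B^2Id^2M\big(1+2(B+2)^2Id^2N\big).$$
*If also $e_i\le(1-\gamma)d$ for all $i\le L$ and some $\gamma>0$, then $M\le1/(\gamma d)$. In that case $D\le8B^2(B+2)^2I^2d^3/\gamma$, for every $L$.*

*(ii) For all $L$ and $b,B,I_0>0$ there are $c,d_0>0$ with the following property. If $d\le d_0$ and $I\le I_0$, every schedule with $bd\le\max_i|e_i|\le Bd$ has $D\ge cd^3$.*

The proof is in Appendix C. The extreme balanced schedule uses the interpolation direction with $e=(d,\dots,d,-(L-1)d)$. We call it *quenched*:
$$f_1=\dots=f_{L-1}=1,\qquad f_L=1-L\,[1-P/Q]_+ .\tag{5}$$
It accepts the first $L-1$ tokens unconditionally and rejects the last one $L$ times as often as vanilla SD.

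**Corollary 1.** *Fix $L\ge2$ and $\Lambda$, and suppose $|Q-P|\le\Lambda dP$ pointwise. For small $d$, the rule (5) has*
$$\ell=1+\alpha L,\qquad \mathrm{KL}(\hat P_{1:N}\|P_{1:N})=O(d+Nd^3),\qquad D=\Theta(d^3).$$
*Every one-sided rule that is at least as fast has $D=\Omega(d^2)$. Every rule with $D=o(d^2)$ has $\ell\le1+\alpha L+o(d)$.*

The proof is in Appendix D. By Pinsker's inequality, the entire output of (5) is close to the target in TV whenever $N\ll d^{-3}$. At this speed, insisting on the bound-optimal resampling $G_i^*$ multiplies the divergence by $\Omega(1/d)$.

The construction extends to varying acceptance rates. If $\mathrm{TV}\le d$ in every context, rescale $C=\min\{P,Q\}$ to mass $\alpha$, and set $G=(P-C)/d$ and $U=(Q-C)/d$. Equation (3) and the proof of Theorem 2(i) are unchanged. When $|Q-P|\le\Lambda dP$ we have $U+G\le(\Lambda+2)P$, so the quenched schedule keeps its speed and its upper bound on the divergence.

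### 3.3 The Speed–Fidelity Frontier

A pair is *memoryless* if $P(\cdot\mid x)=p$ and $Q(\cdot\mid x)=q$ for all $x$. Fix $p$ and a function $h\ne0$ with $\mathbb E_ph=0$, and let $q=p(1+\epsilon h)$. A rule is *uniform* if it uses one pair $(f,G)$ at all positions and contexts. Define
$$\Psi(\kappa)=\min\big\{\mathbb E_p[Lh-Ks]_+\;:\;\mathbb E_ps=0,\ \mathbb E_ps^2\le2\kappa\big\},$$
where $s$ ranges over real functions on the vocabulary.

**Theorem 3 (Value of Annealing).** *Fix $L$ and $\kappa>0$, and let $\epsilon\to0$. Subject to $D\le\kappa\epsilon^2$, the number of tokens lost per call satisfies*
$$\inf_{\text{all rules}}(K-\ell)=\epsilon\Psi(\kappa)+o(\epsilon),\qquad \inf_{\text{uniform rules}}(K-\ell)=\frac{L+1}2\,\epsilon\Psi(\kappa)+o(\epsilon).$$
*The first value is attained by context-independent rules with $f_1\ge\dots\ge f_L$.*

The proof is in Appendix E. For accurate drafts, annealing is therefore optimal to leading order for every $L$, even against rules that inspect the full context.

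### 3.4 The Optimal Shape

Now fix a memoryless pair of any accuracy, a context-independent direction, and $L\ge2$. For $e=t\theta$ with $t\downarrow0$, we will show that
$$\ell=\ell^{\rm van}+t\,\mathcal S(\theta)+O(t^2),\qquad D=\tfrac12It^2\,\mathcal V(\theta)+O(t^3),\tag{6}$$
where $\mathcal S$ is linear and $\mathcal V$ is a positive definite quadratic form. The best shape at a small budget thus maximizes $\mathcal S/\sqrt{\mathcal V}$.

Besides $\alpha$, the answer involves only one statistic of the models. Let $w=\min\{1,q/p\}$, so that $\alpha=\mathbb E_pw$, and put $\beta=\mathbb E_pw^2\in(\alpha^2,\alpha]$. Define
$$\lambda=\frac{\beta-\alpha^2}{1-\alpha^2\beta^L},\qquad H=\sum_{i=1}^Ki\alpha^{i-K},\qquad k^*=\frac{\lambda H+\sum_{j=1}^Lj\beta^{1-j}}{\lambda+\sum_{j=1}^L\beta^{1-j}}.$$

**Theorem 4 (Optimal Schedule).** *Expansion (6) holds. Up to positive scaling, the unique maximizer of $\mathcal S/\sqrt{\mathcal V}$ is*
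$$\theta_i^*=z_i^*+\alpha\sum_{j=1}^iz_j^*+\sum_{j=i+1}^Lz_j^*,\qquad z_j^*=\beta^{1-j}(k^*-j).\tag{7}$$

*(a) It is unimodal, and it is nonincreasing exactly when $(\alpha-\beta)(k^*-1)\le\alpha$.*

*(b) If $d\to0$ with $L$ fixed and $I$ bounded, then $\theta_i^*\to(L+1)/2-i$.*

*(c) If some token has $0<q(y)<p(y)$, then $\theta_1^*<\theta_2^*$ and $\theta_L^*<0$ for all large $L$.*

The proof is in Appendix F. For accurate drafts the optimum is linear and strict on its second half. For long drafts it first rises and then falls below zero.

## 4 Examples

We evaluate the formulas on $p=(\frac12,\frac12)$ and $q=(\frac12+d,\frac12-d)$. Here $\beta=\alpha^2+d^2$, and a schedule with $|e_i|\le d$ is Cool-SD's test with $\omega_i=1+2e_i$.

**Comparison with Uniform Relaxation.** For $L=4$, Theorem 4 gives the values below. The last column compares divergences at the same small gain in speed.

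| $d$ | $\theta^*/\theta_1^*$ | uniform $D$ / optimal $D$ |
|---|---|---|
| $1/3$ | $(1,\ 0.85,\ 0.49,\ -0.28)$ | $1.13$ |
| $0.1$ | $(1,\ 0.50,\ -0.18,\ -1.08)$ | $2.9$ |
| $0.01$ | $(1,\ 0.35,\ -0.32,\ -1.02)$ | $31$ |

Li et al. report TV distances of $0.32$ and $0.38$. At that accuracy the optimum in this example already ends with a strict position, although the gain is modest.

**Comparison with Block Verification.** A verifier that is lossless in each round couples its draft with a sample from the target. It therefore accepts fewer than $i$ tokens with probability at least
$$\mathrm{TV}(p^{\otimes i},q^{\otimes i})=d\,\mathbb E|S_i|+O(d^2),$$
where $S_i$ is a simple random walk. To first order it loses at least $d\sum_{i\le L}\mathbb E|S_i|\asymp dL^{3/2}$ tokens per call.

The quenched rule loses $dL$, which is smaller for $L\ge3$. For $L=8$, the first-order losses are $36d$ for vanilla SD, at least $13.125d$ for block verification, and $8d$ for (5).

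## 5 Conclusion

Strict positions let a fixed schedule postpone its rejections while cancelling the resulting bias to leading order. This gives a cubic fidelity cost, an asymptotically exact frontier, and an explicit optimal schedule. Our results concern single draft chains and token-level KL divergence, and the large gains require accurate drafts. We ran no experiments, and the effect on draft trees and on perceptual scores remains to be measured.

## A Notations

Let $X_n$ be the $n$-th output token and $J_n\in\{1,\dots,K\}$ its position, with $J_1=1$. Positions are read modulo $K$. We reveal a draft token only when it is examined, so given the past it has law $Q(\cdot\mid X_{<n})$.

Let $\pi_n$ be the law of $J_n$ given $X_{<n}$. For a function $\phi$ of the position, write $\pi_n\phi=\sum_i\pi_n(i)\phi(i)$ and $\operatorname{osc}\phi=\max\phi-\min\phi$. Conditioning on $J_n$ and applying the chain rule give
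$$\hat P(\cdot\mid X_{<n})=\sum_i\pi_n(i)P_i,\qquad ND_N=\sum_{n\le N}\mathbb E\,\mathrm{KL}\big(\hat P(\cdot\mid X_{<n})\,\|\,P(\cdot\mid X_{<n})\big).\tag{8}$$

Among the first $N$ tokens, let $Z$ count resampled tokens and $F$ count bonus tokens. A round contains at most one token of these kinds, and it has at most $L$ tokens unless it contains a bonus. Hence
$$R\ge Z+F,\qquad N\le LR+F,\qquad N\le KR-Z,\qquad KF\le N.\tag{9}$$

When the $r_i$ do not depend on the context, $T$ has the stationary law $\mu_i\propto\prod_{j<i}(1-r_j)$. We use the standard inequalities $\operatorname{osc}(T^k\phi)\le\delta_k\operatorname{osc}\phi$ and $\delta_{j+k}\le\delta_j\delta_k$. Every row of $T$ gives position 1 mass at least $r_{\min}=\min_{i\le L}r_i$. Therefore $\delta_1\le1-r_{\min}$ and $M\le1/r_{\min}$.

## B Proof of Theorem 1

**Step 1: Relate acceptance to bias.** Let $b_n=P_{J_n}(A)-P(A)$, evaluated at the context $X_{<n}$. By (8), Pinsker's inequality and concavity of the square root,
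$$\sum_{n\le N}\mathbb Eb_n\le N\sqrt{D_N/2}.\tag{10}$$
If $J_n=K$, then $b_n=0$. If $J_n=i\le L$, then
$$P_i(A)\ge a_i(A)\ge Q(A)-r_i=P(A)+d-r_i,$$
so $b_n\ge d-r_i$.

**Step 2: Prove (1).** Step 1 gives $\mathbb EZ\ge d(N-\mathbb EF)-N\sqrt{D_N/2}$. By (9),
$$\mathbb ER\ge dN+\alpha\,\mathbb EF-N\sqrt{D_N/2}\ge N-\alpha L\,\mathbb ER-N\sqrt{D_N/2}.$$
Rearranging gives (1).

**Step 3: Prove (2).** Let $V_n(i)$ be the expected number of $m\in[n,N]$ with $J_m=1$ under vanilla SD, started from $J_n=i$. Then $V_{N+1}=0$ and
$$V_n(i)=\mathbf 1\{i=1\}+\alpha V_{n+1}(i+1)+dV_{n+1}(1).$$
We claim that
$$V_n(2)\le\dots\le V_n(K)\le V_n(1)\le V_n(2)+1.$$
If this holds at $n+1$, then $V_n(i)-\mathbf 1\{i=1\}$ is nondecreasing on $\{1,\dots,K\}$ and has oscillation at most 1. This gives the claim at $n$, so it holds for all $n$ by backward induction.

Telescoping $V_n(J_n)$ along the given rule yields
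$$\mathbb ER^{\rm van}-\mathbb ER=\sum_{n\le N}\mathbb E\Big[\mathbf 1\{J_n\le L\}\,(d-r_{J_n})\big(V_{n+1}(1)-V_{n+1}(J_n+1)\big)\Big].$$
The last factor lies in $[0,1]$. A one-sided rule has $b_n\ge[d-r_{J_n}]_+$ when $J_n\le L$. The sum is thus at most $\sum_n\mathbb Eb_n$, and (10) gives (2).

**Step 4: Identify one-sided rules.** If $f_i\ge f^{\rm van}$, then $a_i\ge P$ on $A$.

Suppose instead that $G_i=G_i^*$. Since $r_i=\sum_y(P-a_i)\le\sum_y[P-a_i]_+$, we have $r_iG_i^*\le[P-a_i]_+$. On $A^c$ we have $a_i\le Q\le P$, and hence $P_i\le P$ there.

In both cases $P_i(A)\ge P(A)$. ∎

## C Proof of Theorem 2

We use the following proposition, proved in Appendix G.

**Proposition 1.** *Consider any rule whose $r_i$ do not depend on the context. Put*
$$\xi_m=\pi_{m+1}-\pi_mT,\qquad\Delta=\max_{i\le L}\big(|a_i-P|+r_iG_i\big),\qquad W=\sup_x\sum_y\frac{\Delta(y)^2}{P(y)}.$$
*Then, for every $\phi$ and $n$,*
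$$\operatorname{Var}(\pi_n\phi)=\sum_{m<n}\mathbb E\big(\xi_mT^{n-1-m}\phi\big)^2\le2MW(\operatorname{osc}\phi)^2.\tag{11}$$

By (3) and (8), a schedule has
$$\hat P(\cdot\mid X_{<n})=P+(\pi_ne)(U-G).\tag{12}$$

**Step 1: Prove the upper bound.** Since $\mathrm{KL}\le\chi^2$, equation (12) gives $ND_N\le I\sum_{n\le N}\mathbb E(\pi_ne)^2$.

Balance means $\mu e=0$, so $\mu T^ke=0$ for all $k$. Hence
$$|\mathbb E\,\pi_ne|=|(T^{n-1}e)(1)|\le\operatorname{osc}(T^{n-1}e)\le2Bd\,\delta_{n-1}.$$
Also $\Delta\le(B+2)d(U+G)$, so $W\le(B+2)^2Id^2$. Adding squared means and variances, and using (11),
$$\sum_{n\le N}\mathbb E(\pi_ne)^2\le4B^2d^2M+8NMB^2(B+2)^2Id^4.$$
Together with $M\le1/r_{\min}$, this proves (i).

**Step 2: Find a correlation that survives cancellation.** From now on, constants depend only on $L,b,B,I_0$. Take $k\ge0$ with $k\equiv-1\pmod K$, put $\psi=T^ke$, and define
$$\Gamma_{m,k}=\operatorname{Cov}\big(\psi(J_{m+1}),\mathbf 1\{X_m\in A\}\mid X_{<m}\big).$$
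Replacing $\psi(J_{m+1})$ by $\xi_m\psi$ leaves this covariance unchanged. By Cauchy–Schwarz,
$$\mathbb E(\xi_m\psi)^2\ge4\,\mathbb E\Gamma_{m,k}^2.\tag{13}$$

For $i\le L$, the event $J_{m+1}=i+1$ has conditional probability $\pi_m(i)(\alpha+e_i)$. Its intersection with $\{X_m\in A\}$ has conditional probability $\pi_m(i)(P(A)+e_i)$. By (12), the event $\{X_m\in A\}$ has conditional probability $P(A)+\pi_me$. Consequently
$$\Gamma_{m,k}=\sum_{i\le L}\pi_m(i)\big[dP(A)+e_iP(A^c)-(\alpha+e_i)\pi_me\big]\big(\psi(i+1)-\psi(1)\big).$$

The square bracket is $O(d)$. In $k$ steps without a rejection, the chain moves from $i+1$ to $i$ and from $1$ to $K$. A rejection occurs within $k$ steps with probability $O(kd)$, so $\psi(i+1)-\psi(1)=e_i+O(kd^2)$.

Since $G$ is supported on $A^c$, Cauchy–Schwarz gives $P(A^c)\ge1/I_0$. For a constant $c_0$ we obtain
$$\Gamma_{m,k}\ge\pi_m(e^2)/I_0-c_0\big(d\,|\pi_me|+kd^3\big).\tag{14}$$

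**Step 3: Sum over lags.** Let $\mathcal E_N=N^{-1}\sum_{n\le N}\mathbb E(\pi_ne)^2$. The supports of $U$ and $G$ are disjoint, so (12) and Pinsker's inequality give $D_N\ge2\mathcal E_N$. We may therefore assume $\mathcal E_N\le d^3$, which implies $N^{-1}\sum_{m\le N}\mathbb E|\pi_me|\le d^{3/2}$.

For small $d$, every $\mu_i\ge1/(2K)$. The time average of $\mathbb E\,\pi_m(e^2)$ therefore tends to $\mu(e^2)\ge b^2d^2/(2K)$. For $k\le\eta/d$ and large $N$, (14) gives
$$\frac1N\sum_{m<N-k}\mathbb E\Gamma_{m,k}\ge d^2\Big(\frac{b^2}{4KI_0}-c_0\sqrt d-c_0\eta\Big)\ge c_1d^2,$$
where $c_1>0$ once $\eta$ and $d_0$ are small constants.

By (13) and Cauchy–Schwarz, each such lag contributes at least $4c_1^2d^4$ to $\mathcal E_N$ through the identity in (11). There are at least $\lfloor\eta/(Kd)\rfloor$ such lags, which proves (ii). ∎

## D Proof of Corollary 1

The rule (5) is well defined when $L\Lambda d\le1$. It has $u_1=\dots=u_L=1$ and $u_K=1-Ld$. Thus it is balanced and $\ell=K-Ld=1+\alpha L$. Moreover $I\le\Lambda^2$, and we may take $B=L-1$.

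To bound $M$, put $r=Ld$ and $m=\lceil1/r\rceil$. From position $i$, with probability at least $1-r$, the current round ends without rejection after $K+1-i$ steps. The next $m$ rounds take $mK-\mathrm{Bin}(m,r)$ steps. By the Poisson limit, for small $d$ and every $i$,
$$T^{mK+1}(i,1)\ge(1-r)\Pr\big(\mathrm{Bin}(m,r)=K-i\big)\ge\frac1{3\,L!}.$$
Hence $M\le3\,L!\,(mK+1)=O(1/d)$, and Theorem 2 gives both divergence estimates.

Finally,
$$1+\alpha L-\ell^{\rm van}=\tfrac12L(L-1)d+O(d^2).$$
The claim about one-sided rules now follows from (2), and the last claim follows from (1). ∎

## E Proof of Theorem 3

**Step 1: Construct the rules.** Choose $s$ with $\mathbb E_ps=0$, $\mathbb E_ps^2<2\kappa$ and $\sigma=Lh-Ks\ne0$. Such $s$ are dense in the feasible set, so $\rho=\mathbb E_p[\sigma]_+>0$ can be made arbitrarily close to $\Psi(\kappa)$. For positive weights $v_1,\dots,v_L$ with sum 1, set
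$$a_i=q-\epsilon v_i\,p\,[\sigma]_+,\qquad G_i=p\,[-\sigma]_+/\rho .$$
For small $\epsilon$ this is a rule, with $r_i=\epsilon\rho v_i$ and $P_i=p\,(1+\epsilon(h-v_i\sigma))$.

In Proposition 1 we have $W=O(\epsilon^2)$ and $M=O(1/\epsilon)$. Also $\mathbb E\pi_n(i)\to\mu_i=1/K+O(\epsilon)$. Therefore
$$\limsup_n\mathbb E\big(\pi_n(i)-1/K\big)^2=O(\epsilon).$$
Since $K^{-1}\sum_{i\le L}(h-v_i\sigma)=s$, Taylor expansion in (8) gives
$$D=\epsilon^2\big(\tfrac12\mathbb E_ps^2+o(1)\big)\le\kappa\epsilon^2.$$

A rejection at position $i$ loses $K-i$ tokens, so
$$K-\ell=\epsilon\rho\sum_{i\le L}v_i(K-i)+O(\epsilon^2).$$
Equal weights give a uniform rule, and the sum is then $K/2$. Taking $v_1=\dots=v_{L-1}$ small gives $f_1\ge\dots\ge f_L$ and makes the sum arbitrarily close to 1. This proves both upper bounds.

**Step 2: Bound an arbitrary rule.** Take rules along a sequence $\epsilon\to0$ with $D\le\kappa\epsilon^2$. By Step 1 we may assume $K-\ell=O(\epsilon)$. Choose $N=N(\epsilon)$ so that $\ell_N=\ell+o(\epsilon)$ and $D_N\le(\kappa+o(1))\epsilon^2$.

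Write the average of the laws of $X_1,\dots,X_N$ as $\bar p=p(1+\epsilon s)$. Convexity and (8) give $\mathrm{KL}(\bar p\|p)\le D_N$. Thus $s$ is bounded by Pinsker's inequality, and Taylor expansion gives $\mathbb E_ps^2\le2\kappa+o(1)$. By (9), $\varphi=\mathbb EF/N$ tends to $1/K$.

The expected number of examined draft tokens equal to $y$ is $N(1-\varphi)q(y)$. Bonus tokens supply $N\varphi p(y)$ of the $N\bar p(y)$ expected outputs equal to $y$. So at most $N\bar p(y)-N\varphi p(y)$ of those draft tokens are accepted in expectation. Hence
$$\frac{\mathbb EZ}N\ge\sum_y\big[(1-\varphi)q+\varphi p-\bar p\big]_+(y)=\epsilon\,\mathbb E_p\big[(1-\varphi)h-s\big]_+\ge\frac{\epsilon\Psi(\kappa)}K-o(\epsilon).$$
The last step holds because every limit point of $s$ is feasible in the definition of $\Psi$. Using (9) and $\ell_N\to K$,
$$K-\ell_N\ge\mathbb EZ/\mathbb ER\ge\epsilon\Psi(\kappa)-o(\epsilon).\tag{15}$$

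**Step 3: Bound a uniform rule.** Its rejection probability $r$ satisfies $r\le K-\ell=O(\epsilon)$, so $K-\ell=KLr/2+O(\epsilon^2)$. Each round contains a rejection with probability at most $Lr$, so $\mathbb EZ\le Lr\,\mathbb ER$. The second inequality in (15) then gives $Lr\ge\epsilon\Psi(\kappa)-o(\epsilon)$, as required. ∎

## F Proof of Theorem 4

**Step 1: Expand the divergence.** Set $\theta_K=0$ and extend $\theta$ with period $K$. Let $S$ be the cyclic shift $i\mapsto i+1$, and let $\mathbf 1_j$ be the point mass at position $j$. Given the past, $X_n$ has law $p+O(t)$, and Bayes' rule gives
$$\pi_{n+1}=w(X_n)\,\pi_nS+(1-w(X_n))\,\mathbf 1_1+O(t).$$
The errors are uniform because $p>0$.

Hence $\Sigma_n=\mathbb E[\pi_n\otimes\pi_n]$ satisfies $\Sigma_{n+1}=\Sigma_nT_2+O(t)$ for the following Markov kernel $T_2$ on pairs of positions. Draw $y\sim p$, then independently advance each coordinate with probability $w(y)$ and reset it to 1 otherwise.

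Every row of $T_2$ gives $(1,1)$ mass at least $\mathbb E_p(1-w)^2>0$. So $T_2$ strictly contracts TV, and $\limsup_n\|\Sigma_n-\Sigma_*\|_1=O(t)$, where $\Sigma_*$ is its stationary law. Iterating the unperturbed recursion shows that $\Sigma_*=\mathbb E[\pi_*\otimes\pi_*]$ with
$$\pi_*=\sum_{k\ge1}w_1\cdots w_{k-1}(1-w_k)\,\mathbf 1_k,$$
where the $w_k$ are independent copies of $w$ under $p$. Taylor expansion of (8), using (12), gives the second half of (6) with $\mathcal V(\theta)=\mathbb E(\pi_*\theta)^2$.

**Step 2: Change variables.** Define
$$Y_j=\sum_{k\ge j}w_j\cdots w_{k-1}(1-w_k)\theta_k=(1-w_j)\theta_j+w_jY_{j+1},$$
so that $Y_1=\pi_*\theta$. Put $m_j=\mathbb EY_j$ and $z_j=\theta_j-m_{j+1}$. Conditioning on $w_j$ gives
$$m_j=d\theta_j+\alpha m_{j+1},\qquad\operatorname{Var}Y_j=\beta\operatorname{Var}Y_{j+1}+(\beta-\alpha^2)z_j^2.\tag{16}$$

The first identity reads $m_j-m_{j+1}=dz_j$. Periodicity gives $\sum_{j\le K}z_j=0$, and $\theta_K=0$ gives $z_K=-m_1$. Thus
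$$m_1=\sum_{j\le L}z_j,\qquad\theta_i=z_i+m_1-d\sum_{j\le i}z_j.\tag{17}$$
In particular, $(\theta_1,\dots,\theta_L)\mapsto(z_1,\dots,z_L)$ is a linear bijection.

Iterating the variance identity over one period, with $c=(\beta-\alpha^2)/(1-\beta^K)$, gives
$$\mathcal V=m_1^2+c\sum_{j\le K}\beta^{j-1}z_j^2=c\Big(\frac{m_1^2}\lambda+\sum_{j\le L}\beta^{j-1}z_j^2\Big).\tag{18}$$
This form is positive definite.

**Step 3: Expand the speed.** Equation (4) gives the first half of (6) with
$$\mathcal S=\frac1d\sum_{j\le K}(\alpha^{j-1}-\alpha^L)\theta_j.$$
From (16) and periodicity,
$$\sum_{j\le K}\alpha^{j-1}\theta_j=\ell^{\rm van}m_1,\qquad\sum_{j\le K}\theta_j=\sum_{j\le K}m_j=Km_1-d\sum_{j\le L}(K-j)z_j.$$
Since $(\ell^{\rm van}-K\alpha^K)/d=\sum_{i\le K}i\alpha^{i-1}=\alpha^LH$, we obtain
$$\mathcal S=\alpha^L\sum_{j\le L}(H-j)z_j.$$

**Step 4: Optimize.** By Cauchy–Schwarz for the form (18), the maximizer is, up to positive scaling, the unique solution of
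$$\beta^{j-1}z_j+m_1/\lambda=H-j\qquad(j\le L).$$
Put $k^*=H-m_1/\lambda$. Then $z_j=\beta^{1-j}(k^*-j)$, and the condition $m_1=\sum_{j\le L}z_j$ gives the stated value of $k^*$. Equation (17) now yields (7).

**Step 5: Read off the shape.** For $i<L$,
$$\theta_i^*-\theta_{i+1}^*=z_i^*-\alpha z_{i+1}^*=\beta^{-i}\big[\alpha-(\alpha-\beta)(k^*-i)\big].$$
The bracket is nondecreasing in $i$, which proves (a).

For (b), we have $\beta-\alpha^2\le\mathbb E_p(1-w)^2\le Id^2$ and $1-\alpha^2\beta^L\ge d$. Hence $\lambda\to0$ while $\alpha,\beta\to1$. It follows that $k^*\to(L+1)/2$, and (7) gives the limit.

In (c), the hypothesis implies $\beta<\alpha$. As $L\to\infty$ we have $H=O(\alpha^{-L})$ and $\lambda\le1$, so $\beta^L\lambda H\to0$. Therefore
$$k^*-L=\frac{\lambda(H-L)-\sum_{j\le L}(L-j)\beta^{1-j}}{\lambda+\sum_{j\le L}\beta^{1-j}}\longrightarrow-\frac\beta{1-\beta}.$$
Thus $k^*\to\infty$, and the bracket above is eventually negative at $i=1$. Finally,
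$$\beta^{L-1}\theta_L^*=(k^*-L)+\alpha\beta^{L-1}\lambda(H-k^*)\longrightarrow-\frac\beta{1-\beta}<0.\qquad∎$$

## G Proof of Proposition 1

Because the $r_i$ do not depend on the context, $\mathbb E[\pi_{m+1}\mid X_{<m}]=\pi_mT$. The $\xi_m$ are therefore martingale differences, and
$$\pi_n\phi=(T^{n-1}\phi)(1)+\sum_{m<n}\xi_mT^{n-1-m}\phi .$$
Orthogonality gives the identity in (11). Since $\operatorname{osc}(T^k\phi)\le\delta_k\operatorname{osc}\phi$, the inequality follows once we show, for every $\psi$, that
$$\mathbb E\big[(\xi_m\psi)^2\mid X_{<m}\big]\le2W(\operatorname{osc}\psi)^2.\tag{19}$$

Fix $X_{<m}$ and write $\hat p=\hat P(\cdot\mid X_{<m})$. Subtracting a constant from $\psi$, we may assume $\sum_{i\le K}\pi_m(i)\psi(i+1)=0$. Then $|\psi|\le\operatorname{osc}\psi$.

Let $g(y)=\mathbb E[\psi(J_{m+1})\mathbf 1\{X_m=y\}\mid X_{<m}]$. The centering gives
$$g(y)=\sum_{i\le L}\pi_m(i)\big[(a_i(y)-P(y))\,\psi(i+1)+r_iG_i(y)\,\psi(1)\big].$$
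This formula and the definition of $g$ give $|g|\le\min\{\Delta,\hat p\}\operatorname{osc}\psi$.

The left side of (19) is the conditional variance of $g(X_m)/\hat p(X_m)$. It is therefore at most
$$(\operatorname{osc}\psi)^2\sum_{y:\,\hat p(y)>0}\frac{\min\{\Delta(y),\hat p(y)\}^2}{\hat p(y)}.$$
If $\hat p(y)\ge P(y)/2$, the summand is at most $2\Delta(y)^2/P(y)$. Otherwise $\Delta(y)\ge|\hat p(y)-P(y)|>P(y)/2$, and the summand is at most $\hat p(y)<P(y)/2\le2\Delta(y)^2/P(y)$. Summing over $y$ proves (19). ∎
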